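# THE COMPUTATIONAL COST OF RELIABLE BELIEF REVISION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kelly, Schulte and Hendricks showed that the AGM axioms of belief revision do not restrict ideal theory discovery, and asked how far they restrict computable discovery. We answer the question for scientists whose conjectures are recursively axiomatized theories in the observation language. When observations have finitely many possible outcomes, the axioms cost nothing on any problem that a computer can solve with finitely many false conjectures per data stream. For piecemeal discovery in general, the oracles that make up their cost are exactly those that compute the halting problem. With infinitely many outcomes the cost is Kleene's $\mathcal O$, up to hyperarithmetical equivalence. Consistency is not the only source of the cost. With finitely many outcomes, and relative to every sufficiently strong oracle, adding one refutable hypothesis to a solvable problem can make conservatism more restrictive than consistency if and only if the problem cannot be solved with finitely many false conjectures per stream.

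## 1. RATIONALITY AND COMPUTABILITY

A rule of inductive rationality may be harmless for an ideal agent and ruinous for a machine. The theory of Alchourrón, Gärdenfors and Makinson (1985), AGM for short, invites this suspicion. It tells a scientist to keep her theory while it is consistent with the data and to adopt another consistent theory when it is not. A machine cannot in general tell which case it is in.

Kelly, Schulte and Hendricks (1997), henceforth KSH, proved that an ideal AGM scientist can solve every solvable problem of uniform or piecemeal theory discovery. They named the computable case as perhaps the most important question left open, and expected the demand for consistency to make the axioms restrictive there. Kelly and Schulte (1995) had already shown that consistency can prevent even a hyperarithmetically definable method from settling a computably refutable hypothesis.

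Related work has approached the matter from other directions. Martin and Osherson (1997) study discovery by revision of first-order belief bases. Baltag, Gierasimczuk and Smets (2016) prove a universality theorem for ideal AGM agents in general topological spaces. Klumpp and Ribeiro (2024) study the computability of AGM contraction without a requirement of convergence. Computable learners are also known to be restricted by Bayesian norms (Osherson, Stob and Weinstein, 1988), and by conservatism when they learn languages from positive examples (Angluin, 1980).

In this paper we determine the cost of the AGM axioms in the setting of KSH, taking a computable scientist to be one who produces recursively axiomatized theories about the data stream. The table gives the oracle needed to solve all computably solvable problems by AGM methods.

| | Finitely many outcomes | Infinitely many outcomes |
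|---|---|---|
| Uniform or true discovery | none | $\mathcal O$ |
| Piecemeal discovery | the halting problem | $\mathcal O$ |

The left column is exact in the Turing degrees (Propositions 3 and 5). The right column, which sharpens the phenomenon found by Kelly and Schulte, is exact in the hyperarithmetical degrees (Proposition 6). We then show that conservatism has a cost of its own, beyond that of consistency. For finitely many outcomes, and relative to sufficiently strong oracles, we characterize the problems in which one additional refutable hypothesis can bring this cost out (Proposition 8).

## 2. COMPUTABLE THEORY DISCOVERY

The set $\Sigma$ of possible outcomes is either $\omega$ or a finite initial segment of $\omega$ containing 0 and 1. A *stream* is an element of $\mathcal X=\Sigma^\omega$, and a *proposition* is a set of streams. Entailment is inclusion. The *fan* $[e]$ consists of the streams extending the finite sequence $e$. We write $|e|$ for length, $eq$ for concatenation, and $\varepsilon|n$ for the first $n$ entries of $\varepsilon$. An *observation sentence* is a finite Boolean combination of fans. "Almost all" means all but finitely many.

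A *problem* $\Lambda$ is a sequence $H_0,H_1,\ldots$ of propositions in which $H_{2j+1}$ is the complement of $H_{2j}$. Let $i^*$ be the index paired with $i$. We write $\Lambda+H$ for the result of adding $H$ and its complement. A *method* maps finite sequences to propositions. The following criteria are those of KSH.

**Definition 1** *Reliable Discovery*

*The method $\delta$ solves $\Lambda$* piecemeal *if for each $\varepsilon$ and $i$, for almost all $n$,*
$$\delta(\varepsilon|n)\subseteq H_i\iff\varepsilon\in H_i.$$
*It solves $\Lambda$* truly *if, in addition, each $\varepsilon$ belongs to $\delta(\varepsilon|n)$ for almost all $n$. It solves $\Lambda$* uniformly *if for each $\varepsilon$, for almost all $n$, the biconditional holds for all $i$ at once.*

Without qualification, "solution" means piecemeal solution. Since $\Lambda$ is closed under complementation, a method with nonempty conjectures is a solution as soon as it eventually entails each true hypothesis. In particular, replacing the conjectures of a solution by nonempty subsets yields a solution.

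Let $A$ be an oracle. A proposition is *$A$-refutable* if its complement is the union of an $A$-recursively enumerable ($A$-r.e.) set of fans. Equivalently, it is axiomatized by an $A$-r.e. set of observation sentences. We omit $A$ when it is empty. For standard recursion theory, see Rogers (1967).

**Definition 2** *Computable Methods*

*The method $\delta$ is* $A$-computable *if $\delta(e)$ is $A$-refutable, uniformly in $e$.*

When $\Sigma$ is finite, $\mathcal X$ is compact. The observation sentences entailed by an $A$-refutable proposition then form an $A$-r.e. set, uniformly in an index. We use this fact repeatedly.

To measure the cost of rationality we need a benchmark that is free of logical obligations.

**Definition 3** *Computably Solvable Problems*

*An* $A$-lister *assigns to each $e$ a set $L(e)\subseteq\omega$ that is $A$-r.e. uniformly in $e$. It solves $\Lambda$ piecemeal or uniformly if the corresponding clause of Definition 1 holds with $i\in L(\varepsilon|n)$ in place of $\delta(\varepsilon|n)\subseteq H_i$. It solves $\Lambda$ truly if it does so piecemeal and, on each stream, almost all its lists name only true hypotheses. The problem is* $A$-computably solvable *in a given sense if some $A$-lister solves it in that sense.*

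A lister may contradict itself or the data. Any method solving $\Lambda$ yields a lister, relative to some oracle, that solves it in the same sense: list what is entailed.

An $A$-refutable hypothesis is settled by listing it until a refutation has been found, and listing its complement thereafter. So a uniformly refutable family, together with its complements, is computably solvable piecemeal. Likewise, if $\Lambda$ is $A$-computably solvable truly and $H$ is $A$-refutable, then $\Lambda+H$ is $A$-computably solvable truly.

## 3. BELIEF REVISION AS PREDICTION

A method $\delta$ is

- *data retentive* if $\delta(e)\subseteq[e]$;
- *consistent* if $\delta(e)\cap[e]\ne\emptyset$;
- *stubborn* if $\delta(eq)\subseteq\delta(e)$ whenever $\delta(e)\cap[eq]\ne\emptyset$;
- *timid* if $\delta(e)\cap[eq]\subseteq\delta(eq)$,

in each case for all $e$ and $q$. KSH (Proposition 2) prove that the methods with all four properties are exactly those generated by AGM revision on the data, whether it is the initial or the current theory that is revised. These are the *AGM methods*. We refer to stubbornness and timidity together as *conservatism*.

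Over a finite alphabet, computable AGM methods have a simple description. Call a set $V$ of nonempty finite sequences a *surprise set* if every $e$ has some extension $eq\notin V$. Read $eq\in V$ as the prediction that $q$ will not follow $e$. The associated method conjectures that there will be no more surprises:
$$\gamma_V(e)=\{y\in[e]: y|n\notin V\text{ for all }n>|e|\}.$$

**Proposition 1** *Let $\Sigma$ be finite.*

1. *The $A$-computable AGM methods are exactly the methods $\gamma_V$ with $V$ an $A$-r.e. surprise set.*
2. *A problem with an $A$-computable, consistent, stubborn solution has an $A$-computable AGM solution.*

Proof: Let $V$ be an $A$-r.e. surprise set. Then $\gamma_V$ is $A$-computable and data retentive. It is consistent because we can keep choosing extensions outside $V$. The set $\gamma_V(e)\cap[eq]$ is empty if $eq\in V$ and equals $\gamma_V(eq)$ otherwise. So $\gamma_V$ is AGM.

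Now let $\delta$ be $A$-computable, consistent and stubborn, and put $V=\{eq:\delta(e)\cap[eq]=\emptyset\}$. This set is $A$-r.e. by compactness, and is a surprise set by consistency. If $y\in\gamma_V(e)$, stubbornness gives $\delta(y|n)\subseteq\delta(e)$ for all $n\ge|e|$. By consistency, $\delta(e)$ meets every $[y|n]$. Being closed, it contains $y$. Thus $\gamma_V(e)\subseteq\delta(e)$, which proves (2).

If $\delta$ is also data retentive and timid, each $y\in\delta(e)$ extends $e$ and belongs to $\delta(y|n)$ for all $n\ge|e|$. Hence $y\in\gamma_V(e)$, and $\delta=\gamma_V$. □

On binary data, then, a computable AGM scientist amounts to a partial recursive predictor of the next outcome, together with the belief that the predictor will never err again.

We also need the effective content of the construction in KSH, Proposition 3.

**Proposition 2** *Suppose that streams $y_e\in[e]$ are $A$-computable uniformly in $e$, and that $e\mapsto\{y_e\}$ solves $\Lambda$. Then $\Lambda$ has an $A$-computable AGM solution.*

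Proof: Begin with $\{y_\emptyset\}$. Keep the current singleton until the data $e$ refute it, and then adopt $\{y_e\}$. This method is $A$-computable and AGM. If it changes finitely often on $\varepsilon$, its last conjecture is $\{\varepsilon\}$. Otherwise its conjecture at time $n$ is $\{y_{\varepsilon|m}\}$, where $m$ tends to infinity with $n$. In both cases it succeeds. □

## 4. REVISION WITHOUT A CONSISTENCY TEST

An ideal scientist can rank some theories and adopt the first one consistent with the data. A computer cannot perform the test. Over a finite alphabet, however, it can break the theories into their observational axioms and test the axioms one at a time.

Let $C_0,C_1,\ldots$ be an $A$-computable sequence of observation sentences. For a nonempty observation sentence $P$, set $P_0=P$ and
$$P_{j+1}=\begin{cases}P_j\cap C_j&\text{if this is nonempty,}\\ P_j&\text{otherwise,}\end{cases}\qquad \operatorname{Rev}(P)=\bigcap_jP_j .$$
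This is linear base revision (Nebel, 1994) with an infinite base. Admitting axioms only so far as they preserve consistency is also a device of Feferman (1960).

Each test is a finite truth table calculation, so $\operatorname{Rev}(P)$ is $A$-refutable uniformly in $P$. It is nonempty by compactness. It consists of the members of $P$ whose sequence of truth values on $C_0,C_1,\ldots$ is lexicographically greatest. Hence $\operatorname{Rev}(P')=\operatorname{Rev}(P)\cap P'$ whenever $P'\subseteq P$ meets $\operatorname{Rev}(P)$. So $e\mapsto\operatorname{Rev}([e])$ is an $A$-computable AGM method.

**Proposition 3** *Let $\Sigma$ be finite. If $\Lambda$ is $A$-computably solvable truly [uniformly], then an $A$-computable AGM method of the form $e\mapsto\operatorname{Rev}([e])$ solves it truly [and uniformly].*

Proof: Let $L$ be the given lister. A uniform lister also succeeds truly. Let $S_k$ be the set of streams $y$ such that $\bigcup_{n\ge k}L(y|n)$ contains no pair $i,i^*$. These sets increase with $k$ and are uniformly $A$-refutable.

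If a false hypothesis is listed along $y$, its complement is listed at all sufficiently late times. Thus $y\in S_k$ just in case everything listed along $y$ from time $k$ on is true of $y$. It follows that $\bigcup_kS_k=\mathcal X$, and that
$$(*)\qquad S_k\cap[e]\subseteq H_i\quad\text{whenever }|e|\ge k\text{ and }i\in L(e).$$

Let $S_{k,s}$ be the conjunction of the axioms of $S_k$ enumerated in $s$ steps. Let $C_0,C_1,\ldots$ list all the sentences $S_{k,s}$, in any $A$-computable order.

Fix $\varepsilon$, and let $k$ be least with $\varepsilon\in S_k$. Choose $t$ such that $\varepsilon\notin S_{j,t}$ for all $j<k$. Choose a fan $U$ containing $\varepsilon$ that decides the finitely many sentences $S_{j,s}$ with $j<k$ and $s\le t$. Then $U$ decides every $S_{j,s}$ with $j<k$, since it refutes those with $s\ge t$.

Let $P$ be an observation sentence with $\varepsilon\in P\subseteq U$, and consider the calculation of $\operatorname{Rev}(P)$. A sentence $S_{j,s}$ with $j<k$ either includes $P$ or misses it, so it has no effect. A sentence $S_{j,s}$ with $j\ge k$ is true of $\varepsilon$. By induction, $\varepsilon$ survives every step, and every sentence of the second kind is admitted. Therefore
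$$(**)\qquad \operatorname{Rev}(P)=P\cap\bigcap_{j\ge k}S_j=P\cap S_k .$$
Take $P=[\varepsilon|n]$ for large $n$. The conjecture is true of $\varepsilon$, and by $(*)$ it entails everything on the list $L(\varepsilon|n)$. So the method succeeds truly, and uniformly if $L$ does. □

The same operator succeeds when the evidence arrives in any order. Suppose that the total evidence is a decreasing sequence of observation sentences with intersection $\{\varepsilon\}$. By compactness it eventually entails each $[\varepsilon|m]$, so $(**)$ and $(*)$ apply as before.

## 5. THE COST OF CONSISTENCY

Proposition 3 assumes a finite alphabet and finitely many false conjectures on each stream. We now determine the cost of dropping either assumption. Let $K$ be the halting problem, and let $\mathcal O$ be Kleene's complete $\Pi^1_1$ set.

**Proposition 4** *Let $D=K$ if $\Sigma$ is finite, and $D=\mathcal O$ otherwise. A problem computably solvable in any of the three senses has a $D$-computable AGM solution in the same sense.*

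Proof: The oracle $D$ decides, from an index, whether a refutable proposition is empty. It can therefore compute the leftmost member of a nonempty one.

For true or uniform success, take the sets $S_k$ from the preceding proof. Their definition and property $(*)$ did not depend on the alphabet. On data $e$, conjecture the first nonempty $S_k\cap[e]$. This is a $D$-computable AGM method. Along $\varepsilon$ it eventually uses the least $k$ with $\varepsilon\in S_k$, because the earlier sets are closed. So it succeeds by $(*)$.

For piecemeal success, first convert the lister into a total computable function $g(i,e)$ that converges on each stream to the truth value of $H_i$. To do so, find the longest initial segment of $e$ on whose list $i$ or $i^*$ appears within $|e|$ steps. Return 1 if $i$ appears there within that time, and return 0 in all other cases. Now put
$$F(e,k)=\{y\in[e]: g(i,y|m)=g(i,e)\text{ for all }i<k\text{ and }m\ge|e|\}.$$
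These sets are uniformly refutable, and $F(e,0)=[e]$. Let $y_e$ be the leftmost member of $F(e,k)$, for the greatest $k\le|e|$ that makes it nonempty. For fixed $\varepsilon$ and $i$, we have $\varepsilon\in F(\varepsilon|n,i+1)$ for almost all $n$. So $y_{\varepsilon|n}$ agrees with $\varepsilon$ about $H_i$ for almost all $n$. Apply Proposition 2. □

The lower bound uses the locking argument of Blum and Blum (1975).

**Lemma** *Suppose that $\delta$ solves $\Lambda$, and that $C$ is a nonempty closed subset of some $H\in\Lambda$. There is a $w$ with $[w]\cap C\ne\emptyset$ such that $\delta(e)\subseteq H$ for every extension $e$ of $w$ with $[e]\cap C\ne\emptyset$.*

Proof: Otherwise there is a strictly increasing chain of sequences $e$ such that $[e]$ meets $C$ and $\delta(e)\not\subseteq H$. Its union lies in $C$, and $\delta$ fails on it. □

**Proposition 5** *Let $\Sigma$ be finite. The following statements are equivalent:*

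1. *Every problem computably solvable piecemeal has an $A$-computable AGM solution.*
2. *Every such problem has an $A$-computable consistent solution.*
3. *$A$ computes $K$.*

Proof: Proposition 4 gives (3) ⇒ (1), and (1) ⇒ (2) is immediate. Assume (2).

A *block* is a sequence $0^nqa$ with $q,a\in\Sigma$ and $q\ne0$. If $a=0$, the block *claims* that $n\notin K$. Otherwise it is a *pass*. Each stream divides uniquely into infinitely many blocks, or into finitely many followed by $0^\infty$. Let $H$ say that no block makes a false claim. Let $E_m$ say that no block after the first $m$ is a pass. These hypotheses are uniformly refutable, so with their complements they have an $A$-computable consistent solution $\delta$.

Streams with infinitely many blocks are dense in $H$ and in each $H\cap E_m$. Indeed, a tail $0^\infty$ can be replaced by repetitions of $0^n10$, with $n\notin K$ as large as we please. So in the next two applications of the Lemma, the sequence obtained can be extended to a concatenation of blocks.

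Apply the Lemma with $C=H$, obtaining a concatenation $b$ of, say, $m$ blocks. Apply it again to $C'=H\cap E_m\cap[b]$ and the hypothesis $E_m$. The set $C'$ is nonempty, since it contains $b0^\infty$. We obtain a concatenation $c$ of blocks that extends $b$ and whose fan meets $C'$. For every extension $e$ of $c$:

- if $[e]$ meets $H$, then $\delta(e)\subseteq H$;
- if $[e]$ meets $C'$, then $\delta(e)\subseteq E_m$.

Let $e_n=c0^n1$. The last block can be completed as a pass, so $[e_n]$ meets $H$, and $\delta(e_n)\subseteq H$.

If $n\in K$, then $H$ misses $[e_n0]$. So the nonempty set $\delta(e_n)\cap[e_n]$ is not included in $[e_n0]$. If $n\notin K$, then $e_n0^\infty\in C'$. So $\delta(e_n)\subseteq E_m$, which excludes a pass. Thus
$$n\notin K\iff\delta(e_n)\cap[e_n]\subseteq[e_n0].$$
The right side is $A$-r.e. Since $K$ is r.e., $A$ computes $K$. □

The problem in this proof is trivial for a slightly inconsistent scientist. Let her conjecture $\{b0^\infty\}$, where $b$ consists of the completed blocks in her data. This computable method solves the problem and never contradicts any datum but the latest. Requiring agreement with that one datum raises the cost from nothing to the halting problem.

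The example also explains how Proposition 3 escapes the expected obstacle. For any consistent solution $\delta$ of the single question whether $H$ holds, $n\notin K$ just in case $\delta(e)\subseteq H$ for some $e$ extending $0^n10$. So the relation $\delta(e)\subseteq H$ is not r.e. The scientist of Proposition 3 comes to believe every prediction of a true $H$, although she has no general way of proving that she does.

**Proposition 6** *Let $\Sigma=\omega$, and fix any of the three senses of success. Every computably solvable problem has an AGM solution $\delta$ for which the relation $y\in\delta(e)$ is $\Delta^1_1(A)$ if and only if $\mathcal O$ is $\Delta^1_1(A)$. Necessity holds already for a single refutable hypothesis and for consistent methods whose membership relation is $\Sigma^1_1(A)$.*

Proof: Sufficiency follows from Proposition 4. For necessity, take uniformly computable trees $T_n$ such that $T_n$ has an infinite branch just in case $n\notin\mathcal O$. Let $H$ consist of the streams $ny$ with $y$ a branch of $T_n$. This hypothesis is refutable, so the question whether it holds is computably solvable in all three senses. If $\delta$ is a consistent solution, then
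$$n\notin\mathcal O\iff\delta(e)\subseteq H\text{ for some }e\text{ beginning with }n.$$
Reliability gives the forward implication and consistency the converse. When the membership relation of $\delta$ is $\Sigma^1_1(A)$, the right side is $\Pi^1_1(A)$. Hence $\mathcal O$ is $\Delta^1_1(A)$. □

## 6. THE COST OF CONSERVATISM

Both lower bounds used only consistency. Does conservatism add anything? It does not if the scientist can decide which hypotheses she believes. Call $\delta$ *transparent* if the relation $\delta(e)\subseteq H_i$ is decidable.

**Proposition 7** *Over any alphabet, a problem with a consistent, transparent solution has a computable, transparent AGM solution.*

Proof: We use a Henkin construction. Let $\delta$ be the given solution, and let $L(e)=\{i\le|e|:\delta(e)\subseteq H_i\}$. Starting from $e_0=e$, search for a proper extension $e_{j+1}$ of $e_j$ such that $L(e_{j+1})$ includes $L(e_j)$ and contains $j$ or $j^*$. Any sufficiently long initial segment of a stream in $\delta(e_j)\cap[e_j]$ qualifies, so the search ends.

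Put $y_e=\bigcup_je_j$. Each hypothesis named in $\bigcup_jL(e_j)$ is entailed infinitely often along $y_e$, and so is true of $y_e$. Hence $y_e$ satisfies the list $L(e)$, and the relation $y_e\in H_i$ is decidable. The method of Proposition 2 is as required. □

For recursively axiomatized theories in general, the answer is different. Call a closed set *tame* if each hypothesis of $\Lambda$ is relatively clopen in it. Finite unions and closed subsets of tame sets are tame. We use the following form of KSH, Proposition 4:

(T) *If $\delta$ is a timid solution with closed conjectures, then each $\delta(e)\cap[e]$ is tame.*

Indeed, if $y\in\delta(e)\cap[e]\cap H_i$, then $\delta(e)\cap[y|n]\subseteq\delta(y|n)\subseteq H_i$ for large $n$. The same holds for the complement of $H_i$.

A timid scientist must therefore rule out possibilities in advance, even in regions that the actual data will never enter. A merely consistent scientist can leave those possibilities open until the data arrive there. The next result says exactly when a refutable hypothesis can exploit the difference. Let $\Lambda_1$ be the binary version of an example of KSH, whose hypotheses say that only zeros occur from position $n$ on. They show that it is solvable piecemeal but not truly.

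**Proposition 8** *Let $\Sigma$ be finite, and suppose that some method solves $\Lambda$ piecemeal. There is an oracle $B$ such that, for every $A$ computing $B$, the following statements are equivalent:*

1. *Some method, computable or not, solves $\Lambda$ truly.*
2. *For every $A$-refutable $H$, the problem $\Lambda+H$ has an $A$-computable AGM solution.*
3. *For every $A$-refutable $H$, if $\Lambda+H$ has an $A$-computable, consistent, data retentive solution, then it has an $A$-computable consistent solution that is stubborn or timid.*

*For $\Lambda_1$ one may take $B=\emptyset$.*

The proof is in the appendix.

In particular, for some refutable $H$, a computable, consistent, data retentive method solves $\Lambda_1+H$, but no computable consistent method that is stubborn or timid does. So each half of conservatism is restrictive by itself among consistent methods.

We can also bound the size of this extra cost. An oracle has *PA degree* if it computes a member of every nonempty refutable subset of $\{0,1\}^\omega$. The oracle $K$ has this property, and so do some low oracles (Jockusch and Soare, 1972). Let $\varphi_n$ be the $n$th partial recursive function. A total function $f$ is *diagonally nonrecursive* if $f(n)\ne\varphi_n(n)$ whenever the latter is defined. By Arslanov's criterion, an r.e. oracle computes such a function only if it computes $K$ (see Jockusch *et al.*, 1989).

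**Proposition 9**

1. *Over a finite alphabet, a problem with a computable consistent solution has an $A$-computable AGM solution whenever $A$ has PA degree.*
2. *Over $\{0,1,2\}$, there is a computably solvable problem with a computable, consistent, data retentive solution, such that any oracle computing an AGM solution computes a diagonally nonrecursive function. For this problem an r.e. oracle suffices just in case it computes $K$.*

Proof of (1): Let $\delta$ be the given solution. The families $(y_e)$ with $y_e\in\delta(e)\cap[e]$ for all $e$ can be coded as a nonempty refutable subset of $\{0,1\}^\omega$. So $A$ computes one. Apply Proposition 2.

Proof of (2): Fix a computable pairing function. Let $t_n(y)$ be the least $t$ with $y(\langle n,t\rangle)\ne0$, or $\infty$ if there is none. Define
$$P_m=\{y: t_n(y)=\varphi_n(n)\text{ for each }n\le m\text{ such that }\varphi_n(n)\text{ is defined}\}.$$
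These sets are nonempty, clopen and uniformly refutable. The nonempty set $P=\{0,1\}^\omega\cap\bigcap_mP_m$ is the set of branches of a decidable binary tree $T$. The problem consists of the following uniformly refutable hypotheses and their complements:

- $H=P\cup\{w2y:w\in T,\ y\in P_{|w|}\}$;
- $G_n$: every 1 at a position of the form $\langle n,t\rangle$ is preceded somewhere by a 2;
- $G_{w,n}=\{w2y:t_n(y)=\infty\}$, for binary $w$.

Let $\delta(e)=\{e2y:y\in P_{|e|}\}$ for $e\in T$, and $\delta(e)=\{e0^\infty\}$ otherwise. This method is computable, consistent and data retentive, so it eventually rejects every false hypothesis displayed above. Along a stream in $P$, its conjectures entail $H$ and every true $G_n$, while all the $G_{w,n}$ are false. Along any other stream, the data eventually leave $T$ and decide $H$, and appending zeros to sufficiently long data preserves each true $G_n$ and $G_{w,n}$. So $\delta$ is a solution.

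Let $\gamma$ be an $A$-computable AGM solution. Its conjectures are tame by (T).

Case 1: some $Q=\gamma(e)\cap P$ is nonempty. Fix such a $Q$. For each $n$ the set $Q\setminus G_n$ is compact, so $t_n$ takes only finitely many values on $Q$. Using $A$, search for a number $t$ such that $Q$ misses the observation sentence $\{y:t_n(y)=t\}$. As $\emptyset\ne Q\subseteq P$, this $t$ is not $\varphi_n(n)$.

Case 2: every $\gamma(e)$ misses $P$. Apply the Lemma to $P\subseteq H$. It gives an $m_0$ such that, at each length $m\ge m_0$, some $e\in T$ has $\gamma(e)\subseteq H$. Given $n$, put
$$Q=H\cap\bigcup\{\gamma(e):e\in T,\ |e|=\max(n,m_0)\}.$$
This set is nonempty, tame, and $A$-refutable uniformly in $n$. It misses $P$, so by compactness it lies in finitely many fans $[w2]$ with $w\in T$ and $|w|\ge n$. Each $(Q\cap[w2])\setminus G_{w,n}$ is compact, so $t_n(y)$ takes only finitely many values for $w2y\in Q$. Using $A$, search for a finite set $W$ of binary sequences and a number $t$ such that $Q$ entails the observation sentence
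$$\{w2y:w\in W,\ t_n(y)\ne t\}.$$
Any member $w2y$ of $Q$ has $y\in P_n$, so $t$ is not $\varphi_n(n)$.

In either case $n\mapsto t$ is an $A$-computable diagonally nonrecursive function. The last assertion follows from (1) and Arslanov's criterion. □

## 7. CONSISTENCY, CONSERVATISM, AND COMPUTATION

We began with the suspicion that the AGM axioms restrict a machine because they demand a consistency test. Over a finite alphabet this diagnosis needs two corrections. A machine can obey all the axioms without testing its theories for consistency, and lose nothing, on any problem it can solve with eventually true conjectures. And on other problems consistency may be attainable when conservatism is not.

The distinction between true and merely piecemeal discovery entered the work of KSH as an aid to a representation theorem. Proposition 8 gives it a further role. Relative to sufficiently strong oracles, it marks exactly the problems for which effective AGM inquiry survives the addition of any refutable hypothesis.

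Two finer questions remain. Proposition 9 determines the cost of conservatism among r.e. oracles, but only bounds it among arbitrary ones. Which oracles suffice exactly? And Proposition 8 uses an oracle $B$ that depends on the problem. Is there a comparable characterization of the computably solvable problems for which its second statement holds with no oracle at all?

## APPENDIX: PROOF OF PROPOSITION 8

Suppose that (1) holds. Let $B$ compute a lister that solves $\Lambda$ truly. For every $A$ computing $B$ and every $A$-refutable $H$, the problem $\Lambda+H$ is $A$-computably solvable truly. Proposition 3 gives (2). Also, (2) always implies (3).

It remains to assume that (1) fails and to find a $B$ such that (3) fails for every $A$ computing $B$.

*Step 1: a nowhere tame set.* We use a kernel argument familiar from the theory of piecewise continuous functions (cf. Motto Ros and Semmes, 2010).

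The space $\mathcal X$ is not a countable union of tame sets. If it were, we could take the sets $S_k$ to be increasing, and conjecturing the first nonempty $S_k\cap[e]$ would solve $\Lambda$ truly.

Let $U$ be the union of the fans that can be covered by countably many tame sets. Then $U$ can be so covered, and hence $C=\mathcal X\setminus U$ is nonempty and closed. Put $T=\{w:[w]\cap C\ne\emptyset\}$. For $w\in T$, the set $C\cap[w]$ is not tame, since otherwise $[w]$ would be included in $U$. In particular, $C$ has no isolated points.

*Step 2: the oracle.* Fix a function $g(i,e)$ converging on each stream to the truth value of $H_i$. Choose the following objects.

(i) Streams $y_w\in[w]$ such that $w\mapsto\{y_w\}$ solves $\Lambda$ and $y_w\in C$ for $w\in T$. To obtain them, repeat the construction in Proposition 4, with $F(w,k)\cap C$ in place of $F(w,k)$ when $w\in T$. The verification is unchanged for streams in $C$, and every other stream eventually leaves $T$.

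(ii) For $w\in T$ and $k\in\omega$, a proper extension $d(w,k)\in T$ such that each of $H_0,\ldots,H_k$ has a constant truth value on $C\cap[d(w,k)]$. To see that one exists, fix $i$. Every member of $T$ has an extension in $T$ beyond which $g(i,\cdot)$ is constant on $T$. Otherwise we could build a stream on which $g(i,\cdot)$ diverges. Apply this successively for $i\le k$.

(iii) A stream $p\in C$ and sequences $u_j=(p|n_j)q_j\in T$, where $n_0<n_1<\cdots$ and $q_j\ne p(n_j)$. They exist because $p$ is not isolated in $C$. The fans $[u_j]$ are pairwise disjoint.

Let $B$ compute $T$ and all these objects. For $\Lambda_1$ we can take
$$C=\{0,1\}^\omega,\quad y_w=w0^\infty,\quad d(w,k)=w0^k1,\quad p=1^\infty,\quad u_j=1^j0,$$
so no oracle is needed.

*Step 3: the hypothesis.* Let $A$ compute $B$. An enumeration of the $A$-r.e. sets gives an enumeration $\gamma_0,\gamma_1,\ldots$ of all $A$-computable methods. We obtain $H$ by removing observation sentences from $\mathcal X$. Inside $[u_j]$ we work against $\gamma_j$ in rounds $k=0,1,\ldots$, starting from $e_0=u_j$. The dependence of $e_k$ on $j$ is suppressed. All searches are dovetailed in one sequence of stages. Round $k$ has two parts.

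(a) Search for a $v\in T$ extending $e_k$ such that $\gamma_j(e_k)\cap[v]=\emptyset$. If one is found at stage $s$, choose an extension $e_{k+1}\in T$ of $d(v,k)$ with length at least $s$. At this stage, *mark* every extension of $e_k$, including $e_k$ itself, that is a proper initial segment of $e_{k+1}$.

(b) Let $R$ be the finite set of extensions of $e_k$ in $T$ of length $|e_{k+1}|$. For each $r\in R$, search for a $v_r\in T$ extending $r$ such that $\gamma_j(e_k)\cap[v_r]=\emptyset$. For $r=e_{k+1}$, take $v_r=r$. When all have been found, remove
$$[e_k]\setminus\bigcup_{r\in R}[v_r]$$
and begin round $k+1$.

The conditions searched for are $A$-r.e., so $H$ is $A$-refutable.

Removals after round $k$ that affect $[u_j]$ take place inside $[e_{k+1}]$. If a round $k$ begins and never ends, then $[e_k]\subseteq H$. If all rounds end, the stream $z_j=\bigcup_ke_k$ lies in $H\cap C$. Consequently, whenever part (a) of round $k$ is completed,
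$$(\dagger)\qquad H\cap C\cap[r]\ne\emptyset\quad\text{for every }r\in R.$$
Indeed, if the round never ends, then $[r]\subseteq H$. If it ends and $r\ne e_{k+1}$, then $[v_r]\subseteq H$. If it ends and $r=e_{k+1}$, use either $z_j$ or the sequence $e_l$ of a later round that never ends.

*Step 4: conservative methods fail.* Suppose that $\gamma_j$ is a consistent, timid solution of $\Lambda+H$.

If some round $k$ never ends, one of its searches fails. So there is an $r\in T$ extending $e_k$ such that $\gamma_j(e_k)$ meets $[v]$ for every extension $v\in T$ of $r$. Since $\gamma_j(e_k)$ is closed, it includes $C\cap[r]$. By (T), $C\cap[r]$ is tame, contrary to Step 1.

If all rounds end, then $\gamma_j(e_k)\cap[e_k]$ misses $H$ for every $k$. By consistency, $\gamma_j(e_k)\not\subseteq H$. So $\gamma_j$ fails on $z_j\in H$.

Hence $\Lambda+H$ has no $A$-computable, consistent, timid solution. By Proposition 1, it has no $A$-computable, consistent, stubborn solution either.

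*Step 5: a consistent method succeeds.* Each sequence is marked at most once. A marked sequence belongs to $T$ and is not an initial segment of $p$. If $w$ is marked in round $k$, let $r_w$ be the initial segment of $y_w$ of length $|e_{k+1}|$. Then $r_w$ extends $w$, and by (i) it belongs to the set $R$ of that round. Define
$$\delta(w)=\begin{cases}\{p\}&\text{if $w$ is an initial segment of $p$,}\\ H\cap C\cap[r_w]&\text{if $w$ is ever marked,}\\ \{y_w\}&\text{otherwise.}\end{cases}$$
This method is data retentive, and it is consistent by $(\dagger)$.

It is also $A$-computable. The first case is decidable from $A$. For any other $w$, assert the axiom $[y_w|s]$ at each stage $s$ before $w$ is marked. If $w$ is never marked, these axioms define $\{y_w\}$. If it is marked at stage $s$, then $|r_w|\ge s$, so all axioms asserted so far follow from $[r_w]$. From that point on, enumerate axioms for $H\cap C\cap[r_w]$.

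Finally, we check that $\delta$ succeeds on each stream $\varepsilon$.

Case 1: $\varepsilon=p$. Every conjecture is $\{\varepsilon\}$.

Case 2: $\varepsilon=z_j$ for some $j$. Every initial segment of length at least $|u_j|$ is marked. So $\delta(\varepsilon|n)\subseteq H\cap C\cap[\varepsilon|n]$ for almost all $n$. These conjectures entail the true hypothesis $H$. For $n\ge|e_{k+1}|$ they lie in $C\cap[e_{k+1}]$, which contains $\varepsilon$ and decides $H_0,\ldots,H_k$ by (ii). So they settle each hypothesis correctly.

Case 3: neither holds. Since $\varepsilon\ne p$, some fan containing $\varepsilon$ meets at most one $[u_j]$. If it meets one, then for that $j$ either only finitely many rounds begin, or $\varepsilon$ lies outside some $[e_k]$. Thus only finitely many initial segments of $\varepsilon$ are marked, and some fan containing $\varepsilon$ is affected by only finitely many removals. The first fact gives $\delta(\varepsilon|n)=\{y_{\varepsilon|n}\}$ for almost all $n$, which settles $\Lambda$ correctly by (i). The second shows that the data eventually decide $H$, and $\delta$ retains the data.

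So $\delta$ is an $A$-computable, consistent, data retentive solution of $\Lambda+H$. Together with Step 4, this refutes (3). □
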